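# Vector Balancing Determines the Accuracy of Distributed Constrained Optimization with Few Contacts per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network problems ask $N$ agents with private decision sets to minimize a cost that depends on the sum of their $d$-dimensional resource vectors. Motivated by demand response, where it is expensive to consult a customer, this paper asks what accuracy is possible when each agent is consulted only a few times. We assume that the coupling cost, including a penalty for the coupled constraints, is convex and 1-Lipschitz in some norm, and that all resource vectors lie in a known symmetric convex body. The answer is the vector balancing constant $\beta$ of that body in that norm.

We propose a perturbed price algorithm in which each agent solves its Lagrangian subproblem $O(\log\log N)$ times. Its expected error is $O(\beta\log^{5/2}(2d)\sqrt{\log N})$, even when the agents are nonconvex or discrete. Conversely, suppose that $N\ge d$ and that $\beta$ exceeds the largest norm in the body by a sufficiently large polylogarithmic factor. Then every randomized coordinator protocol with polylogarithmically many contacts per agent has worst-case error at least $\beta/\mathrm{polylog}\,N$. This holds even for convex agents, unlimited local computation and replies of quasi-polynomial length. For non-interruptible loads of bounded variation over $T$ slots, the algorithm's excess peak imbalance is $O(\log^{3/2}T\sqrt{\log N})$ times the load variation of one customer.

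## I. Introduction

Resource allocation and demand response lead to optimization problems in which many agents interact only through a sum. Chang, Nedić and Scaglione [1] studied a general model of this kind, with a coupled cost and coupled inequality constraints. Their objection to dual decomposition was that every agent must solve a local subproblem globally at every iteration. They replaced these solves with perturbed gradient steps and proved asymptotic convergence for convex problems.

This leaves a more basic question: how much must be asked of each agent? The question is pressing in the application of [1], where the agents are households and appliance schedules are discrete. Discreteness also brings a second source of error, since a solution of the convex relaxation has to be rounded. We show that the two limitations have the same size. The accuracy attainable with few contacts per agent is, up to logarithmic factors, the accuracy attainable by rounding.

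**Contributions:** We consider a convex coupling cost that is 1-Lipschitz in an arbitrary norm. Resource vectors lie in an arbitrary known symmetric convex body, whose vector balancing constant is $\beta$.

1. We give an algorithm with expected error $\beta\cdot\mathrm{polylog}(N,d)$ after $1+\lceil\log_2\log_2N\rceil$ local solves per agent (Theorem 1). The agents need not be convex or smooth.
2. We prove a matching lower bound, up to polylogarithmic factors, when $N\ge d$ and $\beta$ exceeds the influence of one agent by a polylogarithmic factor (Theorem 2). It covers all protocols in which a coordinator contacts agents and receives replies of bounded length. The hard agents are linear programs, so no rounding is involved.
3. For demand response with loads of bounded variation, we obtain actual schedules whose error is polylogarithmic in both the horizon and the population (Corollary 3).

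We count contacts and local solves. The contacts are sequential, and we make no optimality claim about parallel time or the coordinator's computation.

**Related works:** The Shapley–Folkman theorem bounds the duality gap of separable problems by a quantity that grows polynomially with $d$ [2], [3]. Algorithms approaching such bounds appear in [4]–[6]. The recent method of [6] uses $O(\epsilon^{-2}+N\epsilon^{-2/3})$ local solves for error $\epsilon$ per agent. For total error independent of $N$, this is of order $N$ solves per agent. One pass in random order gives total error of order $\sqrt N$ [7].

The finite-sum bounds of [8] are tight in Euclidean spaces of very high dimension. Faster rates from favorable geometry were recently obtained for a single convex function in [9], [10]. Applied to the dual problem, those methods consult all agents at every query. The lower bounds in [8] concern gradient and proximal oracles, and the multi-round bounds in [11] restrict the form of the updates.

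Several of our tools come from elsewhere. The analysis of Gaussian perturbation follows the small-loss argument of [12], which treats smooth rank-one losses in the Euclidean norm. Averaging perturbed minimizers is related to the Steiner points of [13], [10]. Storing one decision per agent follows dual coordinate ascent [14]. The rounding is from [15], and the geometric characterization of $\beta$ is from [16], [17]. The lower bound combines shattering, as in [18], with chain constructions [8], [11] and pointer chasing with hidden links [19], [20].

**Synopsis:** Section II presents the problem and reviews vector balancing. Section III describes the algorithm. Section IV states and proves the main results. Section V applies them to demand response, and Section VI concludes.

## II. Problem Formulation, Applications and Brief Review

### A. Problem Formulation

Agent $i\in\{1,\dots,N\}$ privately knows a set $\mathcal X_i$, a cost $c_i:\mathcal X_i\to\mathbb R$ and a resource map $a_i:\mathcal X_i\to\mathbb R^d$. A coupling cost $H$ is public. The problem is
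$$
\min_{x_i\in\mathcal X_i}\ J(x)\triangleq\sum_{i=1}^Nc_i(x_i)+H\Big(\sum_{i=1}^Na_i(x_i)\Big).\tag{1}
$$
Its *relaxation* replaces each set $\{(c_i(x_i),a_i(x_i)):x_i\in\mathcal X_i\}$ by its convex hull. Let $J^\star$ be the relaxed optimal value. The *error* of $x$ is $J(x)-J^\star$, which is at least its suboptimality in (1).

Problem (1) includes the constrained form
$$
\min\ \sum_ic_i(x_i)+\mathcal F\Big(\sum_if_i(x_i)\Big)\quad\text{s.t.}\quad\sum_ig_i(x_i)\preceq0\tag{2}
$$
when $\mathcal F$ is convex and Lipschitz. Take $a_i=(f_i,g_i)$ and $H(y,z)=\mathcal F(y)+D\max_jz_j^+$. Suppose the relaxation of (2) has a Lagrange multiplier with $\ell_1$ norm at most $D/2$. Then its value is $J^\star$, and the objective of (2) is always at least $J^\star-D/2$ times the largest violation. Hence error $E$ in (1) gives objective at most $J^\star+E$ and violation at most $2E/D$. Unlike [1], we require $\mathcal F$ itself to be convex, but we require no convexity of the local data.

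A *$(K,S)$-protocol* consists of at most $KN$ adaptively chosen *contacts*. In a contact, a coordinator sends an arbitrary message to one agent and receives an $S$-bit reply. Agents speak only when contacted, and at the end each agent outputs some $x_i\in\mathcal X_i$. Computation and randomness are unrestricted. The contacts may be divided unevenly among the agents.

### B. Application to Smart Grid Control

Let $a_i(x_i)\in\mathbb R^T$ be the load of customer $i$ under schedule $x_i$, and let $c_i$ measure discomfort. The set $\mathcal X_i$ may encode deadlines, precedence relations and non-interruptible operation. If $u_0$ is the purchased power profile, then $H(u)=\|u-u_0\|_\infty$ is the peak imbalance. A local solve returns the customer's preferred schedule under a quoted price vector.

### C. Vector Balancing

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and an origin-symmetric convex body $\mathcal C$. Define
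$$
\beta=\sup_{n\ge1}\ \sup_{u_1,\dots,u_n\in\mathcal C}\ \min_{\varepsilon\in\{\pm1\}^n}\Big\|\sum_j\varepsilon_ju_j\Big\|,\qquad B=\max_{u\in\mathcal C}\|u\|\le\beta .
$$
A matrix $\Sigma\succ0$ *covers* $\mathcal C$ if $u^T\Sigma^{-1}u\le1$ on $\mathcal C$. Write $w(\Sigma)=\mathbb E\|Z\|$ for $Z\sim\mathcal N(0,\Sigma)$. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

**Proposition 1** ([16] for (a); [17] for (b) and (c)).

(a) If $\Sigma$ covers $\mathcal C$, then $\beta\le10\,w(\Sigma)$.

(b) Some $\Sigma$ covering $\mathcal C$ satisfies $w(\Sigma)=O(\beta\log^{5/2}(2d))$.

(c) There are linearly independent $u_1,\dots,u_k\in\mathcal C$ with
$$
\mathrm{vol}\Big\{y\in\mathbb R^k:\Big\|\sum_jy_ju_j\Big\|\le1\Big\}^{-1/k}=\Omega\big(\beta/\log(2d)\big).
$$

We also use the rounding argument of [15].

**Proposition 2.** Let $v_1,\dots,v_N\in2\mathcal C$, let $\theta\in[0,1]^N$, and let $\gamma\in\mathbb R^N$. Some $y\in\{0,1\}^N$ satisfies $\gamma^Ty\le\gamma^T\theta$ and $\|\sum_i(y_i-\theta_i)v_i\|\le2\beta$.

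*Proof:* Suppose first that all $\theta_i$ are multiples of $2^{-j}$. Balance the vectors whose coordinates are odd multiples, and move these coordinates by $\pm2^{-j}$ according to the signs. Reverse all signs if necessary, so that $\gamma^T\theta$ does not increase. This moves $\sum_i\theta_iv_i$ by at most $2^{-j}\cdot2\beta$ and leaves multiples of $2^{-(j-1)}$. Repeat down to $j=1$. The general case follows by taking limits, since there are finitely many $y$. ∎

## III. Proposed Perturbed Price Algorithm

Let $\Lambda$ be the unit ball of the dual norm, and let $H^*$ be the convex conjugate of $H$. Write
$$
\ell_i(x_i,p)=c_i(x_i)+p^Ta_i(x_i).
$$
Fix a matrix $\Sigma$ covering $\mathcal C$, and put $\tau=\sqrt{2\ln N}$. Each agent stores one decision $x_i$. A *pass* with parameter $\eta\in(0,1]$ has four steps.

**1) Model initialization:** With $u=\sum_ia_i(x_i)$, the coordinator sets
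$$
b(p)=H(u)+H^*(p)-p^Tu\ \ge0,\qquad\psi_0=0,\qquad\sigma=4\tau/\eta .
$$
It draws a uniformly random ordering $i_1,\dots,i_N$ of the agents. Steps 2 and 3 are performed for $t=1,\dots,N$.

**2) Perturbed price computation:** For $Z\sim\mathcal N(0,\sigma^2\Sigma)$, let
$$
p_t(Z)=\arg\min_{p\in\Lambda}\{\psi_{t-1}(p)+b(p)/N-Z^Tp\},\qquad p_t=\mathbb E_Z\,p_t(Z).\tag{3}
$$
The minimum value is a finite concave function of $Z$. It is therefore differentiable almost everywhere, so the minimizer is almost surely unique.

**3) Local response:** Agent $i=i_t$ computes $\hat x_i\in\arg\min_{\mathcal X_i}\ell_i(\cdot,p_t)$ and reports $(c_i(\hat x_i),a_i(\hat x_i))$. The coordinator forms
$$
e_t(p)=\ell_i(x_i,p)-\ell_i(\hat x_i,p),\qquad\psi_t=\psi_{t-1}+b/N+e_t^+ .\tag{4}
$$

**4) Primal update:** Put $v_i=a_i(x_i)-a_i(\hat x_i)$ and $\gamma_i=c_i(\hat x_i)-c_i(x_i)$. The coordinator minimizes
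$$
\bar J(\theta)=\sum_ic_i(x_i)+\gamma^T\theta+H\Big(u-\sum_i\theta_iv_i\Big)
$$
over $[0,1]^N$, and rounds the minimizer to $y$ by Proposition 2. Agent $i$ replaces $x_i$ by $\hat x_i$ if $y_i=1$.

> **Algorithm 1: Perturbed Price Algorithm**
>
> 1. Each agent chooses $x_i\in\arg\min_{\mathcal X_i}c_i$ and reports $(c_i(x_i),a_i(x_i))$.
> 2. For $k=1,2,\dots$, run a pass with $\eta_k=N^{-2^{-k}}/6$, and call the result $x^{(k)}$.

Every iterate belongs to $\prod_i\mathcal X_i$. Producing $x^{(k)}$ takes $k+1$ local solves per agent. It takes $k+2$ contacts, because the instruction $y_i$ can accompany the next price.

On the time-varying networks of [1], an agent can act as coordinator, provided that agents have identifiers. Each message is then flooded. This adds relaying but no local solves.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** The function $H$ is convex and 1-Lipschitz with respect to $\|\cdot\|$.

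**Assumption 2.** Each set $\{(c_i(x_i),a_i(x_i)):x_i\in\mathcal X_i\}$ is nonempty and compact, and $a_i(\mathcal X_i)\subseteq\mathcal C$.

Assumption 1 implies that $\mathrm{dom}\,H^*\subseteq\Lambda$. Constant offsets in the resource maps can be absorbed into $H$.

### B. Main Results

**Theorem 1.** Let Assumptions 1 and 2 hold, let $N\ge2$, and let $\Sigma$ cover $\mathcal C$. Put $W=(4\tau+60)\,w(\Sigma)$. Then Algorithm 1 satisfies
$$
\mathbb E\,J(x^{(k)})-J^\star\le36\,W\,N^{2^{-k}}\qquad(k\ge0).
$$
In particular, $k=\lceil\log_2\log_2N\rceil$ passes give expected error at most $72W$. For the matrix in Proposition 1(b), this is $O(\beta\log^{5/2}(2d)\sqrt{\log N})$.

**Theorem 2.** There is an absolute constant $A_0$ with the following property. Fix any norm and any body $\mathcal C$. Let $N\ge\max\{d,4\}$ and $K,S\ge1$, and put $\kappa=K+\log_2(NS)$. Suppose that $\beta\ge A_0\kappa^6B$. Then every $(K,S)$-protocol has expected error at least
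$$
\frac{\beta}{A_0\,\kappa^7}
$$
on some instance satisfying Assumptions 1 and 2. In this instance the sets $\mathcal X_i$ are simplices, the maps $c_i,a_i$ are linear, and $H(u)=\|u-u_0\|$.

Algorithm 1 can be run with finite replies. Each agent rounds $a_i$ to a fixed $(B/N)$-net of $\mathcal C$ with at most $(3N)^d$ points. It also rounds $c_i-\min c_i$ down to a multiple of $B/N$. These changes add at most $4B$ to the error. A best response to a price in $\Lambda$ then has rounded cost at most $2B$, so $O(d\log N)$ bits suffice for a reply. The two theorems therefore give the following characterization.

**Corollary 1.** Fix $\rho\ge1$, and let $N\ge\max\{d,4\}$. Suppose that

- $2+\lceil\log_2\log_2N\rceil\le K\le\log_2^\rho N$;
- $A_1d\log_2N\le S\le2^{\log_2^\rho N}$;
- $\beta\ge A_1B\log_2^{6\rho}N$,

where $A_1$ is a sufficiently large absolute constant. Then the least worst-case expected error of a $(K,S)$-protocol lies between $\Omega(\beta/\log_2^{7\rho}N)$ and $O(\beta\log^3N)$. This holds both for convex agents and for arbitrary agents.

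Thus, in this range, neither longer replies nor stronger local computation improves on price quotations by more than logarithmic factors.

Convex agents can go below $\beta$ with more solves.

**Corollary 2.** In the setting of Theorem 1, suppose that the sets in Assumption 2 are convex. For every integer $s\ge1$, expected error $O(\beta\log^{5/2}(2d)\sqrt{\log(sN)}/s)$ is attainable with $s(1+\lceil\log_2\log_2(sN)\rceil)$ local solves per agent.

*Proof:* Replace each agent by $s$ copies with data $(c_i/s,a_i/s)$. This preserves $J^\star$ and replaces $\mathcal C$ by $\mathcal C/s$. Apply Theorem 1. By convexity, each agent can realize the total cost and resource vector of its copies. ∎

### C. Proof of Theorem 1

Fix the decisions $x$ at the start of a pass, and let $\Delta=J(x)-J^\star$. Define the nonnegative convex functions
$$
\phi_i(p)=b(p)/N+\ell_i(x_i,p)-\min_{\mathcal X_i}\ell_i(\cdot,p).
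$$
Weak duality gives $\sum_i\min\ell_i(\cdot,p)-H^*(p)\le J^\star$. Hence
$$
\sum_{i=1}^N\phi_i(p)\ge\Delta\qquad\text{for all }p\in\Lambda.\tag{5}
$$
The proof uses three lemmas. The first shows that the model retains almost all of the value of the responses. It is proved in Appendix A.

**Lemma 1.** Put $W_0=4\tau w(\Sigma)+4B$. Run Steps 2 and 3 with any $\eta\in(0,1]$ on any sequence $i_1,\dots,i_n$ with $n\le N$, repetitions allowed. Then
$$
\min_\Lambda\psi_n\ge(1-\eta)\sum_{t=1}^n\phi_{i_t}(p_t)-W_0/\eta .
$$

The second shows that a random subset of agents inherits (5), simultaneously for all prices.

**Lemma 2.** If $I$ is a uniformly random set of $n$ agents, then
$$
\mathbb E\min_{p\in\Lambda}\sum_{i\in I}\phi_i(p)\ge\frac{n\Delta}N-2\sqrt{\frac{W_0n\Delta}N}.
$$

*Proof:* First draw $i_1,\dots,i_n$ independently and uniformly, and consider a hypothetical run of Steps 2 and 3. Since $b/N+e_t^+\le\phi_{i_t}$, we have $\psi_n\le\sum_t\phi_{i_t}$. The price $p_t$ is independent of $i_t$. Thus (5) and Lemma 1 give
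$$
\mathbb E\min_\Lambda\sum_t\phi_{i_t}\ge(1-\eta)\,n\Delta/N-W_0/\eta .
$$
Choose $\eta=\sqrt{W_0N/(n\Delta)}$ if this is at most one. Otherwise the claimed bound is nonpositive, and there is nothing to prove.

To pass to sampling without replacement, we use Hoeffding's comparison [21]. Let $y_i$ count the occurrences of agent $i$. Extend the support of $y$ uniformly at random to a set $I$ of size $n$. By symmetry, $I$ is uniform and $\mathbb E[y\mid I]=\mathbf 1_I$. The function $y\mapsto\inf_{p\in\mathrm{dom}\,b}\sum_iy_i\phi_i(p)$ is concave, so Jensen's inequality completes the proof. ∎

**Lemma 3.** The error $\Delta'$ after the pass satisfies
$$
\mathbb E\,\Delta'\le\eta\Delta+4\sqrt{W\Delta}+W/\eta .
$$

*Proof:* Before step $t$, the unvisited agents form a uniformly random set of size $n=N-t+1$. Given the past, $p_t$ is fixed and $i_t$ is uniform on that set. Lemma 2 gives
$$
\mathbb E\,\phi_{i_t}(p_t)\ge\Delta/N-2\sqrt{W_0\Delta/(Nn)}.
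$$
Summing over $t$ and applying Lemma 1 yields
$$
\mathbb E\min_\Lambda\psi_N\ge(1-\eta)\Delta-4\sqrt{W_0\Delta}-W_0/\eta .
$$
By the minimax theorem and $H^{**}=H$,
$$
\min_\Lambda\psi_N=\max_{\theta\in[0,1]^N}\min_{p\in\Lambda}\Big\{b(p)+\sum_t\theta_{i_t}e_t(p)\Big\}=J(x)-\min_\theta\bar J(\theta).
$$
Rounding increases $\bar J$ by at most $2\beta$. Finally, $W_0+2\beta\le W$ because $B\le\beta\le10\,w(\Sigma)$. ∎

We now prove the theorem. Put $D_k=36WN^{2^{-k}}$. The initial decisions minimize the local costs, and any two relaxed aggregates differ in norm by at most $2NB$. The initial error is therefore at most $2NB\le D_0$.

Suppose that the expected error before pass $k$ is at most $D_{k-1}$. Since $\eta_k=\sqrt{W/D_{k-1}}$, Lemma 3 and Jensen's inequality bound the next expected error by $6\sqrt{WD_{k-1}}=D_k$. ∎

### D. Proof of Theorem 2

The hard instance contains many supply chains, hidden among many more irrelevant ones. The first lemma provides the coordinates in which to build them. It is proved in Appendix B.

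**Lemma 4.** There are $n\le d$ vectors $u_1,\dots,u_n\in\mathcal C$ and a number $\alpha\in(0,B]$ such that $n\alpha=\Omega(\beta/\log^2(2d))$ and
$$
[-\alpha,\alpha]^n\subseteq\{(p^Tu_1,\dots,p^Tu_n):p\in\Lambda\}.
$$

*Nodes.* Let $L=\lceil A\kappa\rceil$ for a large absolute constant $A$, and let $q=2^{15L}$. For some $r=O(L^3)$, Hoeffding's inequality and a union bound give $z_1,\dots,z_q\in\{\pm1\}^r$ with
$$
|z_\mu^Tz_{\mu'}|\le r/(4L)\qquad(\mu\ne\mu').\tag{6}
$$
If $A_0$ is large enough, the hypothesis on $\beta$ implies $n\ge Lr$. Put $m=\lfloor n/(Lr)\rfloor$ and $\delta=\alpha/(2L)$. Then
$$
m\delta\ge\frac{n\alpha}{4L^2r}=\Omega(\beta/L^7).\tag{7}
$$
Index $mLr$ of the vectors in Lemma 4 as $u_{h,j,l}$, with block $h\le m$, layer $j\le L$ and coordinate $l\le r$. A *node* is a triple $\nu=(h,j,\mu)$ with label $\mu\le q$. Its vector is
$$
\zeta_\nu=\frac1r\sum_{l=1}^rz_{\mu,l}\,u_{h,j,l}\in\mathcal C .
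$$
Set $\zeta_{(h,L+1,\mu)}=0$, and take the target $u_0=\frac1{2L}\sum_h\zeta_{(h,1,1)}$.

*Agents.* Form two disjoint groups of $n_0=\lfloor N/2\rfloor$ agents. One serves the odd layers and the other serves the even layers. For every node $\nu=(h,j,\mu)$ served by its group, agent $i$ has a private table entry $\omega_i(\nu)\in\{0,1,\dots,q\}$. If the entry is nonzero, the agent *owns* $\nu$ and has the option
$$
c=\delta/2,\qquad a=\big(\zeta_\nu-\zeta_{(h,j+1,\omega_i(\nu))}\big)/2\in\mathcal C .
$$
Every agent also has the option $(0,0)$. The set $\mathcal X_i$ is the simplex of mixtures of its options.

*Distributions.* Let $\mathbb P$ be the following law on the tables of one block. All entries are independent. Each is zero with probability $1-1/n_0$, and is otherwise uniform on $\{1,\dots,q\}$.

Follow the pointers from node $(h,1,1)$. For $\chi\in\{0,1\}$, let $U_\chi$ be the event that the nodes reached in layers $1,\dots,L-1$ each have exactly one owner, and the node reached in layer $L$ has exactly $\chi$ owners. These $L$ nodes form the *chain* of the block. Put $\mathbb P_\chi=\mathbb P(\cdot\mid U_\chi)$. In *Case $\chi$*, the blocks are independent with law $\mathbb P_\chi$.

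The next lemma is proved in Appendix C.

**Lemma 5.** Suppose that the only private data are the tables of one block. Consider a deterministic protocol with at most $(K+1)N$ contacts and replies of $S+O(d\log(NL))$ bits, after which the coordinator accepts or rejects. If $A$ is large enough, then
$$
|\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept})|\le6\cdot4^{-L}.
$$

It remains to show that an accurate protocol would distinguish the two cases.

In Case 1, the owners of the chain nodes are independent and uniform in their groups. There are $mL\le N\le3n_0$ such nodes. The probability that some agent owns more than $L$ of them is at most $N3^L/L!\le0.01$. Otherwise, every chain option can be used with weight $1/L$. The resource vectors telescope to $u_0$, so
$$
J^\star\le m\delta/2 .
$$

In Case 0, let $\mu(h,j)$ be the label of the chain node in block $h$ and layer $j$. Lemma 4 provides $p\in\Lambda$ with $p^Tu_{h,j,l}=\alpha z_{\mu(h,j),l}$. Then $p^T\zeta_\nu=\alpha$ on the chains, while (6) gives $|p^T\zeta_\nu|\le\delta/2$ at all other nodes.

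Every option now satisfies $c\ge p^Ta$. Indeed, an option at a chain node points to another chain node, so it has $p^Ta=0$. Any other option has $p^Ta\le\delta/2$. Therefore every $x$ satisfies
$$
J(x)\ge\sum_ic_i(x_i)+p^T\Big(u_0-\sum_ia_i(x_i)\Big)\ge p^Tu_0=m\delta .
$$

Suppose that a $(K,S)$-protocol has expected error at most $m\delta/80$ on all these instances. Run it, and then contact every agent once more to estimate $J(x)$ within $m\delta/10$. By (7) and $B\le\beta$, this needs $O(d\log(NL))$ bits per agent. Accept if the estimate is at most $0.8\,m\delta$.

This test never accepts in Case 0. By Markov's inequality, it accepts with probability at least $0.89$ in Case 1. Change the blocks from $\mathbb P_0$ to $\mathbb P_1$ one at a time. One change increases the acceptance probability by at least $1/(2m)\ge1/(2N)$. We can fix the other blocks and all random choices while preserving this increase. That contradicts Lemma 5, and (7) proves the theorem. ∎

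## V. Results for Demand Response and Sparse Constraints

We return to Section II-B. Define the variation of a load profile $u\in\mathbb R^T$ as $|u_1|+\sum_{t\ge2}|u_t-u_{t-1}|$. A household with $s$ non-interruptible appliances, each with a nonnegative unimodal profile of peak at most $\bar P$, has variation at most $2s\bar P$ under every schedule.

**Corollary 3.** Let $N,T\ge2$. Suppose that each customer has finitely many schedules, all of variation at most $V$. Let $H$ be convex and 1-Lipschitz in the maximum norm. With $1+\lceil\log_2\log_2N\rceil$ local solves per customer, Algorithm 1 returns admissible schedules with expected error
$$
O\big(V\log^{3/2}T\,\sqrt{\log N}\big).
$$

*Proof:* We use the dyadic noise of [22]. Let $\mathcal C$ be the convex hull of the vectors $\pm V\mathbf 1_{[t,T]}$, which is the set of profiles of variation at most $V$. Put $l=1+\lceil\log_2T\rceil$. Let the columns of $G$ be the indicators of the dyadic intervals at these $l$ scales, restricted to $\{1,\dots,T\}$.

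Each interval $[t,T]$ is a disjoint union of at most $l$ of them, so $\Sigma=V^2l\,GG^T$ covers $\mathcal C$. Each slot lies in $l$ of them, so $\Sigma_{tt}=V^2l^2$ and $w(\Sigma)\le Vl\sqrt{2\ln(2T)}$. Apply Theorem 1. ∎

The existence of such schedules follows from classical discrepancy theory. The new assertion is that they can be found with so few responses, without learning the customers' sets and without first solving the full relaxation.

As a second example, suppose that there are $P$ capacity constraints, and that each decision uses at most one unit of each of at most $s$ resources. Take $c_i=0$, let $H$ be the largest overload, and use $\Sigma=sI$. If the relaxation is feasible, the same number of solves gives expected overload $O(\sqrt{s\log(2P)\log N})$. No Slater point or multiplier bound is needed. Moreover, $P$ may exceed $N$, in which case the Shapley–Folkman theorem does not limit the number of fractional agents.

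## VI. Conclusions

For convex Lipschitz coupling costs and a known body of resource vectors, $O(\log\log N)$ price responses per agent give an error within polylogarithmic factors of the vector balancing constant. When $N\ge d$ and that constant exceeds the influence of one agent by a polylogarithmic factor, no coordinator protocol with polylogarithmically many contacts per agent and quasi-polynomial replies does substantially better.

The logarithmic exponents have not been optimized. It remains open whether the covering matrix can be learned from price responses alone, and what replaces $\beta$ in the characterization when $N<d$.

## Appendix A: Proof of Lemma 1

For a proper closed convex function $\psi$ on $\Lambda$, put
$$
\Phi(\psi,z)=\min_{p\in\Lambda}\{\psi(p)-z^Tp\}.
$$
Write $\psi_t^-=\psi_{t-1}+b/N$. Evaluating at $p_t(Z)$ and applying Jensen's inequality gives
$$
\mathbb E\,\Phi(\psi_t^-,Z)\ge\mathbb E\,\Phi(\psi_{t-1},Z)+b(p_t)/N.\tag{A.1}
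$$

The function $e_t$ is affine, with gradient $v\in2\mathcal C$. The concave function $\theta\mapsto\Phi(\psi_t^-+\theta e_t,z)$ has supergradient $e_t(p_t(z-\theta v))$. Its maximum increase over $[0,1]$ is the integral of the positive part of that supergradient. Since $e_t^+\ge\theta e_t$ for $\theta\in[0,1]$,
$$
\Phi(\psi_t,z)-\Phi(\psi_t^-,z)\ge\int_0^1Y(z-\theta v)\,d\theta,\qquad Y(z)\triangleq e_t(p_t(z))^+ .\tag{A.2}
$$
The stored decision of agent $i_t$ is a best response to some $p'\in\Lambda$; initially $p'=0$. Hence $e_t(p')\le0$, and so $0\le Y\le4B$. Also $\mathbb E\,Y(Z)\ge e_t(p_t)$.

Write $Z=\sigma\Sigma^{1/2}g$ with $g$ standard Gaussian, and let $\xi=\theta\Sigma^{-1/2}v/\sigma$. Then $\|\xi\|_2\le2/\sigma$, and
$$
\mathbb E\,Y(Z-\theta v)=\mathbb E\big[Y(Z)\exp(-\xi^Tg-\|\xi\|_2^2/2)\big].
$$
Outside an event of probability at most $e^{-\tau^2/2}=1/N$, the exponential is at least $1-2\tau/\sigma-2/\sigma^2\ge1-\eta$. Therefore
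$$
\mathbb E\,Y(Z-\theta v)\ge(1-\eta)e_t(p_t)-4B/N.\tag{A.3}
$$

We have $\phi_{i_t}(p_t)=b(p_t)/N+e_t(p_t)$ and $b\ge0$. Thus (A.1)–(A.3) show that step $t$ increases $\mathbb E\,\Phi$ by at least $(1-\eta)\phi_{i_t}(p_t)-4B/N$. Finally,
$$
\mathbb E\,\Phi(\psi_0,Z)=-\sigma w(\Sigma),\qquad\mathbb E\,\Phi(\psi_n,Z)\le\min_\Lambda\psi_n .
$$
Summing over $t$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We use two published results.

- The reverse Santaló inequality [23] states that a symmetric convex body $\mathcal K\subset\mathbb R^k$ satisfies $(\mathrm{vol}\,\mathcal K\cdot\mathrm{vol}\,\mathcal K^\circ)^{1/k}=\Omega(1/k)$.
- Say that $\mathcal A\subseteq[-B,B]^k$ *$\alpha$-shatters* a coordinate set $I$ if there is $s\in\mathbb R^I$ such that, for every $\varepsilon\in\{\pm1\}^I$, some $y\in\mathcal A$ has $\varepsilon_j(y_j-s_j)\ge\alpha$ for all $j\in I$. By [24, Theorem 1], for $0<t<B$ the set $\mathcal A$ can be covered by $(2B/t)^{O(n)}$ Euclidean balls of radius $t\sqrt k$. Here $n$ is the largest size of a $c_0t$-shattered set, and $c_0>0$ is an absolute constant.

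Take $u_1,\dots,u_k$ from Proposition 1(c). The polar of the body in that statement is
$$
\mathcal A=\{(p^Tu_j)_{j\le k}:p\in\Lambda\}\subseteq[-B,B]^k .
$$
Put $t=\mathrm{vol}(\mathcal A)^{1/k}/10<B$. The first result gives $t=\Omega(\beta/(k\log(2d)))$.

A ball of radius $t\sqrt k$ has volume at most $(5t)^k$, so at least $2^k$ such balls are needed to cover $\mathcal A$. Since $B\le\beta$, we also have $B/t=O(d\log(2d))$. The second result therefore gives an $\alpha$-shattered set $I$ with $\alpha=c_0t$ and $n=|I|=\Omega(k/\log(2d))$.

Let $\mathcal A_I$ be the projection of $\mathcal A$ on these coordinates. The support function of $\mathcal A_I-s$ is at least $\alpha\|\cdot\|_1$, so $\mathcal A_I$ contains $s+[-\alpha,\alpha]^I$. By symmetry and convexity, it contains $[-\alpha,\alpha]^I$. In particular $\alpha\le B$, and $n\alpha=\Omega(\beta/\log^2(2d))$. ∎

## Appendix C: Proof of Lemma 5

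We analyze the protocol under the product law $\mathbb P$, and condition on $U_\chi$ only at the end.

*Disclosures.* Maintain a current node, initially the first node of the chain. Add table entries to the transcript, one at a time, by the following rules.

1. Just before an agent serving the current node replies, disclose its entry at that node, unless it is already disclosed.
2. At the first nonzero entry, disclose all remaining entries at that node.
3. Once all entries at the node are disclosed, move to its successor if it has exactly one owner and its layer is less than $L$. Otherwise make no further disclosures.
4. When the protocol ends, continue disclosing entries in a fixed order, subject to rules 2 and 3.

There are at most $LN$ disclosures, and they determine whether $U_0$ or $U_1$ occurs. Call a sequence of replies and disclosures a *history*. There are at most $2^\ell$ complete histories, where
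$$
\ell=(K+1)N\big(S+O(d\log(NL))\big)+LN(15L+1).
$$
Put $\epsilon=2^{-5L}$ and $\Gamma=\ell+5L$. Since $d\le N$, a sufficiently large $A$ ensures that $LN+1\le2^L$ and $L\Gamma\le2^L$.

*Few entries are biased.* Each partial history is an intersection of events that each concern one agent. The tables therefore remain independent given the history. The conditional law of an agent's table changes only at that agent's own replies and disclosures.

Call a partial history *typical* if its probability is at least $\epsilon2^{-\ell}$. With probability at least $1-\epsilon$, the complete history is typical, and then so are its prefixes. Given a typical history, the conditional law has relative entropy at most $\Gamma$ with respect to $\mathbb P$.

Call an entry *biased* if its conditional law differs from its prior by more than $\epsilon$ in total variation. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Pinsker's inequality thus shows that a typical history has at most $\Gamma/\epsilon^2$ biased entries.

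Consider the moment just before the first nonzero entry at a node is disclosed. Call a label *bad* if some entry at that label in the next layer is then biased. Those entries belong to the other group. No agent of that group replies or discloses anything between this moment and the disclosure of its entry at the successor. Hence, if the disclosed label is not bad, every entry at the successor is unbiased when it is disclosed. The entries at the first node are unbiased for the same reason.

*Coupling.* Define an ideal process $\tilde{\mathbb P}$ in which every disclosed entry is drawn afresh from its prior. Replies follow their conditional law under $\mathbb P$ given the history, and are arbitrary if that history has probability zero.

Couple the two processes step by step. Stop at an atypical history, a disagreement, or a bad label. Before stopping, each disclosure causes a disagreement with probability at most $\epsilon$. In the ideal process a nonzero entry is uniform, so each layer produces a bad label with probability at most $\Gamma/(\epsilon^2q)$. The total variation distance between the two history laws is therefore at most
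$$
\epsilon+LN\epsilon+\frac{L\Gamma}{\epsilon^2q}\le2\cdot2^{-4L}.\tag{C.1}
$$

*The ideal process is slow.* Let $F$ be the event that the current node reaches layer $L$ before the protocol ends. Under $\tilde{\mathbb P}$, each contact advances the current node at most once, and does so with conditional probability at most $1/n_0$. Hence, for large $A$,
$$
\tilde{\mathbb P}(F)\le\Big(\frac{3e(K+1)}{L-1}\Big)^{L-1}\le2^{-4L}.\tag{C.2}
$$

Let $\rho_\chi$ be the probability that a binomial variable with parameters $(n_0,1/n_0)$ equals $\chi$. Both $\rho_0$ and $\rho_1$ are at least $1/4$, so
$$
\mathbb P(U_\chi)=\rho_1^{L-1}\rho_\chi\ge4^{-L}.
$$
Let $G$ be the event that the protocol accepts, $F$ does not occur, and the later disclosures reach layer $L$. On $G$, the entries in layer $L$ have yet to be drawn. Thus $\tilde{\mathbb P}(G\cap U_\chi)=\rho_\chi\tilde{\mathbb P}(G)$. By (C.1) and (C.2),
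$$
\big|\mathbb P(\{\text{accept}\}\cap U_\chi)-\rho_\chi\tilde{\mathbb P}(G)\big|\le3\cdot2^{-4L}.
$$
Divide by $\mathbb P(U_\chi)$. Both conditional acceptance probabilities are then within $3\cdot4^{-L}$ of the same number $\tilde{\mathbb P}(G)/\rho_1^{L-1}$. ∎
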